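\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\MC}{MC}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Regularity at a Price:\\ Smooth Nearest Brenier Potentials in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth and strongly convex nearest Brenier (SSNB) potentials regularize optimal transport (OT) by giving up an exact fit of the target, in exchange for a potential that is convex and $L$-smooth on each of $K$ cells. One may hope that little is lost when the target is itself a regular image of the source. We show that in high dimension such targets can be as hard as arbitrary ones. We construct a measure from the standard Gaussian on $\R^d$ by composing two Brenier maps of dimension-free distortion: a diagonal rescaling, then a map arbitrarily close to the identity. Every SSNB map from the Gaussian to this measure leaves a squared Wasserstein error of order $d$, unless $L\log(2K)\gtrsim d$. Moreover, the true Brenier map is at distance of order $\sqrt d$, on nearly all of the mass, from every $o(d)$-Lipschitz map. These bounds are optimal. A budget $L\log(2K)$ of order $d$ suffices for every target in a ball of radius $O(\sqrt d)$, and with one cell the worst squared error over these targets is of exact order $d\min\{1,d/L\}$.
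\end{abstract}

\section{INTRODUCTION}

Gradients of convex functions are used to model transport maps in statistics~\citep{HR21,MBNW24}, in generative modeling~\citep{MTOL20} and in normalizing flows~\citep{HCTC21}. This choice rests on the theorem of \citet{Br91}, by which such maps can send a density onto any measure. To be estimated from samples, however, the potential must be constrained, most often to be smooth. \citet{PAC20} made this constraint the regularizer. Their SSNB potential brings the source as close as possible to the target, among functions that are $\ell$-strongly convex and $L$-smooth on each cell of a partition. Existence and numerical methods were studied further by \citet{TDD24}.

Because the fit is only approximate, and because the cells allow for jumps, this model should tolerate a Brenier map that misbehaves on a small set. This suggests a question that, to our knowledge, has not been considered. \emph{If the target is a well-conditioned image of the source, for instance by two regular Brenier maps in a row, can a single SSNB potential fit it approximately, with parameters that do not grow with the dimension?}

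\medskip\noindent\textbf{Lipschitz Maps and Brenier Maps.} There are reasons to expect so for a Gaussian source. On the line, no transport map has a smaller Lipschitz constant than the optimal one~\citep{SDDD22}. For strongly log-concave targets, both the Brenier map~\citep{Ca00} and the heat flow map~\citep{KM12} have dimension-free Lipschitz constants. For log-Lipschitz perturbations of the Gaussian, \citet{FMS23} built a transport map with this property and conjectured that the Brenier map has it too, which \citet{Gw26} recently confirmed.

Known obstructions do not answer the question. Brenier maps onto nonconvex domains can be discontinuous~\citep{Ca92,MR26}, but for densities bounded above and below they are regular outside a null set~\citep{FK10}, and products of low-dimensional examples are easy to approximate (Remark~\ref{rem:product}). The lower bounds of \citet{SDDD22} for Lipschitz generators come from isoperimetry, so they cannot separate convex gradients from other Lipschitz maps. \citet{WW26} show that the stability of Brenier maps deteriorates with the dimension, using targets supported on codes, which are not Lipschitz images of a Gaussian.

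\medskip\noindent\textbf{Contributions.} We answer the question in the negative, and determine how the parameters must grow.
\begin{enumerate}[leftmargin=15pt,itemsep=0pt]
\item We compose two Brenier maps of dimension-free distortion to obtain a target for which every SSNB map from the Gaussian has squared error of order $d$, as long as $L\log(2K)\le cd$. This holds for every $\ell$ and every partition into $K$ cells.
\item We show that the Brenier map to this target is close to any given $L$-Lipschitz map only on a set of mass $O(e^{-cd/L})$.
\item We prove matching upper bounds for arbitrary targets in a ball of radius $O(\sqrt d)$. The threshold $L\log(2K)\asymp d$, the one-cell error $d\min\{1,d/L\}$ and the exponent $d/L$ are therefore all sharp.
\item We deduce that whitening the source can turn a well-specified SSNB problem into one with a bias of order $d$, and that the Brenier map to a Lipschitz image of the Gaussian can be chaotic.
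\end{enumerate}

\section{CONVEX POTENTIALS AND THE GAUSSIAN MEASURE}

We write $\gamma$ for the standard Gaussian measure on $\R^d$ and for its density, and $\|\cdot\|$ for Euclidean and operator norms. Balls are closed. The set of $\ell$-strongly convex functions on $\R^d$ with $L$-Lipschitz gradient is $\F_{\ell,L}$.

\medskip\noindent\textbf{Wasserstein Distance and Maximal Correlation.} Let $\alpha,\beta$ be probability measures with finite second moments. Then $W_2^2(\alpha,\beta)$ is the minimum of $\E\|X-Y\|^2$, and $\MC(\alpha,\beta)$ the maximum of $\E\dotp XY$, over couplings $X\sim\alpha$, $Y\sim\beta$. Put $|\alpha|_2=(\int\|x\|^2d\alpha)^{1/2}$. Gluing couplings and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:mc}
|\MC(\alpha,\beta)-\MC(\alpha,\beta')|\le|\alpha|_2\,W_2(\beta,\beta').
\end{equation}
If $\alpha$ has a density and $\beta=\nabla f_\sharp\alpha$ with $f$ convex, then $(X,\nabla f(X))$ is optimal for both problems. For $\alpha=\gamma$, every $\beta$ has this form with $f$ finite on $\R^d$, and $\nabla f$ is called the Brenier map.

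\medskip\noindent\textbf{Jacobians.} By Alexandrov's theorem, the gradient of a finite convex function is almost everywhere differentiable (relative to its domain of definition), with a symmetric positive semidefinite derivative~\citep[Theorem 14.25]{Vi09}. If $\Theta$ is approximately differentiable at every point of a Borel set $G$, the area formula~\citep[\S5.5]{AGS08} states that, for Borel $k\ge0$,
\begin{equation}\label{eq:area}
\int_Gk(\Theta(x))\,|\det D\Theta(x)|\,dx=\int k(y)\,\#\big(G\cap\Theta^{-1}(y)\big)\,dy .
\end{equation}
For Lipschitz maps it holds on every Borel set. In particular,
\begin{equation}\label{eq:contract}
\int_{P(G)}k\le\int_Gk\circ P\qquad\text{if $P$ is $1$-Lipschitz.}
\end{equation}

\medskip\noindent\textbf{Moreau Envelopes.} Let $\varphi$ be convex and $R$-Lipschitz. Its envelope $f(x)=\min_w\{\varphi(w)+\frac L2\|x-w\|^2\}$ is $R$-Lipschitz and belongs to $\F_{0,L}$~\citep{Mo65}. The unique minimizer is $P(x)=x-\nabla f(x)/L$, and $P$ is $1$-Lipschitz. Wherever $\varphi$ is differentiable, $\nabla f(w+\nabla\varphi(w)/L)=\nabla\varphi(w)$.

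\medskip\noindent\textbf{Gaussian Concentration.} If $X\sim\gamma$, then $\operatorname{Var}\|X\|\le1$ and $\mathbb P(\|X\|>2\sqrt d)\le e^{-d/2}$. The inequality $W_2^2(\alpha,\gamma)\le2\,\mathrm{KL}(\alpha|\gamma)$ of \citet{Ta96} gives, for probability measures $\alpha$,
\begin{equation}\label{eq:tal}
\alpha\le\gamma/p\quad\Longrightarrow\quad W_2^2(\alpha,\gamma)\le2\log(1/p).
\end{equation}

\section{THE PRICE OF REGULARITY}\label{sec:main}

We measure the bias of the SSNB model in its most favorable form, with $\ell=0$ and the best possible partition.

\begin{definition}
Let $\mathcal T_{L,K}$ be the set of maps $T$ for which there are a Borel partition $(E_1,\dots,E_K)$ of $\R^d$, with empty cells allowed, and $f_1,\dots,f_K\in\F_{0,L}$ such that $T=\nabla f_k$ on $E_k$. The residual between $\mu$ and $\nu$ is
\[
\Res_{L,K}(\mu,\nu)=\inf_{T\in\mathcal T_{L,K}}W_2^2(T_\sharp\mu,\nu).
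\]
\end{definition}

\begin{remark}
The maps computed in \citep[Theorem 1]{PAC20}, including their out-of-sample values, belong to $\mathcal T_{L,K}$ for every $\ell\ge0$. Lower bounds on the residual therefore apply to them. All our targets have variance $O(d)$, so a residual of order $d$ is, up to a constant factor, that of a constant map.
\end{remark}

\noindent\textbf{Two Regular Maps Versus One.} In our main result, the target is obtained by applying first a positive diagonal matrix $S$, which is the gradient of a function in $\F_{\sigma,1}$, and then the gradient of a function close to $\frac12\|\cdot\|^2$.

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,\frac12]$ there are $\sigma,c\in(0,1)$ and $d_0$ with the following property. For every $d\ge d_0$, there are a diagonal matrix $S$ with diagonal entries in $\{\sigma,1\}$ and a $C^\infty$ function $g\in\F_{1-\eta,1+\eta}$ such that $\nu=(\nabla g\circ S)_\sharp\gamma$ satisfies, for all $L\ge1$:
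\begin{enumerate}[label=(\roman*)]
\item For every $K\ge1$,
\[
\Res_{L,K}(\gamma,\nu)\ge cd\left(1-Ke^{-cd/L}-e^{-cd}\right).
\]
\item If $T_\star$ is the Brenier map from $\gamma$ to $\nu$, then for every $L$-Lipschitz map $H:\R^d\to\R^d$,
\[
\gamma\left(\|T_\star-H\|\le c\sqrt d\right)\le e^{-cd/L}+e^{-cd}.
\]
\end{enumerate}
There is also $g^\circ\in\F_{0,1}$ such that $\nu^\circ=(\nabla g\circ\nabla g^\circ)_\sharp\gamma$ is supported in $B(0,3\sqrt d)$ and satisfies (i) and (ii) without the terms $e^{-cd}$.
\end{theorem}

Both targets are $\frac32$-Lipschitz images of $\gamma$. They inherit its isoperimetric and log-Sobolev inequalities, with dimension-free constants.

\medskip\noindent\textbf{Upper Bounds for Arbitrary Targets.} No target of comparable size, however irregular, requires a larger order of smoothness or of $\log(2K)$.

\begin{theorem}\label{thm:upper}
Let $\nu$ be a probability measure on $B(0,R)$, let $T_\star$ be the Brenier map from $\gamma$ to $\nu$, and let $L\ge1$ and $\lambda=R\sqrt d/L$.
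\begin{enumerate}[label=(\roman*)]
\item There is $f\in\F_{0,L}$ such that $\gamma(\nabla f=T_\star)\ge e^{-\lambda-\lambda^2/(2d)}$ and
\[
\Res_{L,1}(\gamma,\nu)\le\|\nabla f-T_\star\|_{L^2(\gamma)}^2\le6R^2\min\{1,\lambda\}.
\]
\item For every $K\ge1$, $\ \Res_{L,K}(\gamma,\nu)\le4R^2K^{-1/2}\,e^{(d+6R^2)/L}$.
\end{enumerate}
\end{theorem}

Part (i) combines the regularization of \citet{LL86} with the Alexandrov--Bakelman--Pucci (ABP) contact set argument, in the form with paraboloids used by \citet{Sa07}. It shows that the exponent $d/L$ in Theorem~\ref{thm:lower}(ii) is optimal. Part (ii) uses $K$ random translates of one Moreau envelope, and assigns points to them by the soft covering method of information theory~\citep{Cu13}. If strong convexity is required, adding $\frac\ell2\|\cdot\|^2$ to the potentials costs $\ell$ in smoothness and at most $\ell\sqrt d$ in $W_2$.

\begin{corollary}\label{cor:sharp}
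Let $\Res^*_{L,K}$ be the supremum of $\Res_{L,K}(\gamma,\nu)/d$ over probability measures $\nu$ on $B(0,3\sqrt d)$, and take $c,d_0$ from Theorem~\ref{thm:lower} with $\eta=\frac12$. For $d\ge d_0$ and $L\ge1$,
\[
\tfrac{c^2}2\min\{1,d/L\}\le\Res^*_{L,1}\le162\min\{1,d/L\}.
\]
For each $\tau\in(0,c/2)$ there is $C_\tau$, depending only on $\tau$, such that
\[
L\log(2K)\le cd\ \Longrightarrow\ \Res^*_{L,K}>\tau,
\qquad
L\log(2K)\ge C_\tau d\ \Longrightarrow\ \Res^*_{L,K}\le\tau .
\]
All the lower bounds hold for the single target $\nu^\circ$.
\end{corollary}

\begin{remark}\label{rem:product}
Let $\nu$ be a product of $d/j$ measures, each on the ball of radius $\sqrt j$ of $\R^j$. Applying Theorem~\ref{thm:upper}(i) to each factor gives $\Res_{L,1}(\gamma,\nu)\le6dj/L$. For such targets, $L\gg j$ is enough in every dimension. Theorem~\ref{thm:lower} thus cannot be obtained by taking powers of a fixed example, even a discontinuous one.
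\end{remark}

All proofs are in Appendix~\ref{app}. The next section describes the target and the inequality behind Theorem~\ref{thm:lower}.

\section{CRUMPLED GAUSSIANS AND THE LINK WITH LOCALLY CONVEX FUNCTIONS}\label{sec:crumple}

If $f$ and $U$ are convex with bounded Hessians, Gaussian integration by parts gives
\[
\E\dotp X{\nabla U(\nabla f(X))}=\E\operatorname{tr}\big[\nabla^2U(\nabla f(X))\,\nabla^2f(X)\big]\ge0 .
\]
The sign only uses $\nabla^2U\succeq0$ on the range of $\nabla f$. We will build a thin, connected set on which $\nabla^2U\succeq0$ although $\nabla U(z)\approx-z$. A smooth Brenier map with values in this set can then have almost no correlation with its argument. To handle cells and approximate fits, we need a form of this inequality on an arbitrary set $G$. It relies on a monotone change of variables, as in \citet{Mc97}, and bounds from above the kind of mass that the ABP argument bounds from below.

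\begin{proposition}\label{prop:volume}
Let $\Omega\subset\R^d$ be open, and let $U\in C^2(\Omega)$ satisfy $\nabla^2U\succeq0$ and $\|\nabla U\|\le M$ on $\Omega$. Let $f:\R^d\to\R$ be convex and differentiable at every point of a Borel set $G$, let $T=\nabla f$, and let $t,\rho>0$. Suppose that for all $x,x'\in G$,
\[
B(T(x),\rho)\subset\Omega,\qquad\text{and}\qquad\|x-x'\|\le2tM\ \Longrightarrow\ \|T(x)-T(x')\|\le\rho .
\]
Then
\[
\int_Ge^{-t\dotp x{\nabla U(T(x))}}\,d\gamma(x)\le e^{t^2M^2/2}.
\]
\end{proposition}

\noindent\textbf{Crumpling a Ball.} We next fold a large ball into a bounded set, with bounded curvature and bounded local distortion. The idea recalls the spirals of \citet{Na54}. The proof is a random embedding argument in the spirit of \citet{BW09}.

\begin{proposition}\label{prop:fold}
There is a universal constant $A\ge1$ such that, whenever $N\ge1$, $r\ge3$ and $m\ge AN\log r$, some $\psi_0\in C^\infty(\R^N,\R^m)$ satisfies
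\[
\|\psi_0\|,\ \|D\psi_0\|,\ \|D^2\psi_0\|\le A\ \text{ on }\R^N,\qquad
\|D\psi_0(a)v\|\ge\|v\|\ \text{ for }\|a\|\le r,\ v\in\R^N .
\]
\end{proposition}

The logarithm matters. It lets us crumple a fraction $1/\log r$ of the coordinates at the much smaller relative scale $1/r$.

\medskip\noindent\textbf{The Target.} Fix a smooth $\omega:\R\to[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $\psi_0$ as above, let
\[
\Psi(a,b)=\omega(\|b\|-1)\,\dotp b{\psi_0(a)},\qquad(a,b)\in\R^N\times\R^m .
\]
This function vanishes for $\|b\|\ge2$, so the product rule gives $\|\nabla^2\Psi\|\le A'$ for a universal $A'\ge A$. Given $\eta\in(0,\frac12]$, set $\theta=\eta/A'$ and choose $r\ge3$ so large that
\begin{equation}\label{eq:r}
\frac{16}{\theta^2r}\le\varepsilon:=\frac1{400A\log r}.
\end{equation}
Set $\sigma=\theta^2/(9r)$, so that $\sigma\le\varepsilon/2$. These four constants depend only on $\eta$. For $d$ large, let
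\[
N=\lfloor200\varepsilon d\rfloor,\qquad m=d-N,\qquad h=\frac{4\sqrt d}r,\qquad\rho=\frac{\theta^2h}{12}=3\sigma\sqrt d .
\]
Then $N\ge100\varepsilon d$ and $m\ge d/2\ge AN\log r$, so Proposition~\ref{prop:fold} provides $\psi_0$. Writing $z=(a,b)$, define
\[
\psi(a)=\theta h\,\psi_0(a/h),\qquad g(z)=\tfrac12\|z\|^2+\theta h^2\,\Psi(z/h),\qquad S(a,b)=(a,\sigma b).
\]
Let $\Pi$ be the projection onto $\mathcal B=\{\|a\|\le2\sqrt d,\ \|b\|\le2\sqrt d\}$. Our two targets are
\[
\nu=(\nabla g\circ S)_\sharp\gamma,\qquad\nu^\circ=(\nabla g\circ S\circ\Pi)_\sharp\gamma .
\]
The projection onto a ball is the gradient of a convex $1$-smooth function, and $S\circ\Pi$ acts block by block. Hence $S\circ\Pi=\nabla g^\circ$ for some $g^\circ\in\F_{0,1}$.

At a coarse scale, both targets resemble the flat Gaussian $\nu_0=\Nor(0,I_N)\otimes\delta_0$. At a fine scale, they follow the graph $\Gamma=\{(a,\psi(a)):\|a\|\le2\sqrt d\}$. We write $\Gamma_s$ for the closed $s$-neighborhood of $\Gamma$, and set
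\begin{align*}
\Omega&=\{(a,b):\|a\|<4\sqrt d,\ \|b-\psi(a)\|<6\rho\},\\
U(a,b)&=-\tfrac12\|a\|^2+\tfrac2{\theta^2}\left(\|b\|^2+\|b-\psi(a)\|^2\right).
\end{align*}

\begin{proposition}\label{prop:target}
For $d$ large enough in terms of $\eta$:
\begin{enumerate}[label=(\alph*)]
\item $g\in\F_{1-\eta,1+\eta}$, $\ \Gamma_\rho\subset B(0,3\sqrt d)$ and $\Gamma_{3\rho}\subset\Omega$.
\item $\nu(\Gamma_\rho)\ge1-e^{-d/2}$, $\ \nu^\circ(\Gamma_\rho)=1$, and both measures are within $\varepsilon\sqrt d$ of $\nu_0$ in $W_2$.
\item On $\Omega$, $\ \nabla^2U\succeq0$, $\ \|\nabla U(z)+z\|\le\varepsilon\sqrt d$ and $\|\nabla U\|\le5\sqrt d$.
\end{enumerate}
\end{proposition}

\noindent\textbf{The Mass of One Cell.} An optimal map from a measure close to $\gamma$ onto a measure close to $\nu_0$ has correlation about $N$ with its argument. By Proposition~\ref{prop:volume}, it can follow $\Gamma$ without jumping only on a small set. Both parts of Theorem~\ref{thm:lower} come from the following statement.

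\begin{proposition}\label{prop:cell}
Let $d$ be as in Proposition~\ref{prop:target}, $\beta\in\{\nu,\nu^\circ\}$ and $L\ge1$. Let $f:\R^d\to\R$ be convex and differentiable at every point of a Borel set $G$ of mass $p=\gamma(G)>0$. Write $T=\nabla f$ and $\gamma_G=\gamma(\,\cdot\mid G)$. Suppose that
\begin{enumerate}[label=(\alph*)]
\item $T(G)\subset\Gamma_{2\rho}$;
\item $\|T(x)-T(x')\|\le L\|x-x'\|+\rho/2$ for $x,x'\in G$;
\item $W_2(T_\sharp\gamma_G,\beta')\le\rho$ for some probability measure $\beta'\le\beta/p$.
\end{enumerate}
Then $p\le e^{-\sigma\varepsilon d/L}$.
\end{proposition}

\section{CONSEQUENCES FOR THE ESTIMATION OF MONGE MAPS}

\noindent\textbf{Bias and Whitening.} Let $\widehat T\in\mathcal T_{L,K}$ be an SSNB map fitted to any number of samples from $\gamma$ and $\nu$, with a partition that may depend on the data. If $L\ge1$, $L\log(2K)\le cd$ and $e^{-cd}\le\frac14$, then for every outcome of the samples
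\[
\|\widehat T-T_\star\|^2_{L^2(\gamma)}\ge W_2^2(\widehat T_\sharp\gamma,\nu)\ge cd/4 .
\]
Partitions obtained by clustering $n$ samples have $K\le n$. With $n$ polynomial in $d$, removing this bias requires $L\gtrsim d/\log d$.

In contrast, the Brenier potential from $\mu=\Nor(0,S^2)$ to the same target is $g\in\F_{1-\eta,1+\eta}$. That problem is well specified with one cell, and the covariance of $\mu$ has a dimension-free condition number. Standardizing the coordinates of the source thus raises the required smoothness from $1+\eta$ to order $d$.

\medskip\noindent\textbf{Sensitivity to Noise.} Theorem~\ref{thm:lower}(ii) applies to all Lipschitz maps, whether or not they are gradients. Applying it to a smoothed version of $T_\star$ gives the following.

\begin{corollary}\label{cor:chaos}
Let $T_\star$ be the Brenier map from $\gamma$ to $\nu^\circ$, let $X,X'\sim\gamma$ be independent, and let $X_s=\sqrt{1-s}\,X+\sqrt s\,X'$ for $s\in(0,1]$. Then
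\[
\E\|T_\star(X)-T_\star(X_s)\|^2\ge c^2d\left(1-e^{-c\sqrt{sd}/3}\right).
\]
\end{corollary}

For $s=1/d$, the input moves by $O(1)$ and the output by order $\sqrt d$, in root mean square. This is reminiscent of disorder chaos in spin glasses~\citep{Ch14}, and of the failure of Lipschitz algorithms to optimize them~\citep{HS22}. That analogy suggested our construction, although the proofs use no results from that theory.

\section{CONCLUSION}

For a Gaussian source, the worst-case price of modeling a target by a piecewise smooth Brenier potential is $L\log(2K)\asymp d$. This price is already due for the composition of two well-conditioned Brenier maps, so a second layer in a convex potential flow can save a factor of order $d$ in smoothness. Our constants are small and we have not optimized them. We do not know whether $\sigma$ can be taken close to $1$. The cells in Theorem~\ref{thm:upper}(ii) are far from convex, and we also leave open whether the Voronoi cells used in practice can achieve that bound.

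\appendix
\section{PROOFS}\label{app}

\paragraph{Proof of Theorem~\ref{thm:lower}}
We use the construction and the propositions of Section~\ref{sec:crumple}, which are proved below. Let $\beta\in\{\nu,\nu^\circ\}$ and $q=1-\beta(\Gamma_\rho)$. By Proposition~\ref{prop:target}, $q\le e^{-d/2}$ for $\nu$ and $q=0$ for $\nu^\circ$, and the claims on $g$ and on the support of $\nu^\circ$ hold.

(i) Let $T\in\mathcal T_{L,K}$ have cells $E_k$ and potentials $f_k$. Choose a coupling $X\sim\gamma$, $Y\sim\beta$ with $\E\|T(X)-Y\|^2=W_2^2(T_\sharp\gamma,\beta)=:\Delta$. Define
\[
e(x)=\E\big[\|T(X)-Y\|^2\mid X=x\big],\qquad G=\{x:T(x)\in\Gamma_{2\rho},\ e(x)\le\rho^2\}.
\]
If $T(X)\notin\Gamma_{2\rho}$, then $Y\notin\Gamma_\rho$ or $\|T(X)-Y\|>\rho$. Two applications of Markov's inequality give
\[
\gamma(G)\ge1-q-2\Delta/\rho^2 .
\]
Let $G_k=G\cap E_k$ have positive mass, and let $\beta'$ be the law of $Y$ given $X\in G_k$. Then $\beta'\le\beta/\gamma(G_k)$. Since $e\le\rho^2$ on $G_k$, we have $W_2(T_\sharp\gamma_{G_k},\beta')\le\rho$. Proposition~\ref{prop:cell}, applied to $f_k$ and $G_k$, gives $\gamma(G_k)\le e^{-\sigma\varepsilon d/L}$. Summing over $k$ yields
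\[
\Delta\ge\tfrac12\rho^2\left(1-Ke^{-\sigma\varepsilon d/L}-q\right).
\]

(ii) Let $G$ be the set of points where the Brenier potential from $\gamma$ to $\beta$ is differentiable, $T_\star\in\Gamma_\rho$ and $\|T_\star-H\|\le\rho/4$. If $\gamma(G)>0$, hypothesis (a) of Proposition~\ref{prop:cell} is clear, (b) follows from the triangle inequality, and (c) holds with $\beta'=(T_\star)_\sharp\gamma_G$. Hence
\[
\gamma(\|T_\star-H\|\le\rho/4)\le e^{-\sigma\varepsilon d/L}+q .
\]
Since $\rho=3\sigma\sqrt d$ and $\sigma\le\varepsilon\le1/400$, both claims hold with $c=\sigma^2$. \qed

\paragraph{Proof of Theorem~\ref{thm:upper}(i)}
The Brenier potential $\varphi$ is convex and $R$-Lipschitz. So is
\[
u(w)=\max_y\left\{\varphi(w+y)-\tfrac L2\|y\|^2\right\}.
\]
Let $f\in\F_{0,L}$ be the Moreau envelope of $u$, and $P=\mathrm{Id}-\nabla f/L$. Since $u(w)\ge\varphi(x)-\frac L2\|x-w\|^2$ for all $x,w$, we have $f\ge\varphi$. Thus $\nabla f=\nabla\varphi$ almost everywhere on the closed set $E=\{f=\varphi\}$.

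Given $w$, let $y$ attain the maximum defining $u(w)$, and let $x=w+y$. Then
\[
f(x)\le u(w)+\tfrac L2\|x-w\|^2=\varphi(x)\le f(x).
\]
So $x\in E$ and $w=P(x)$, which shows $P(E)=\R^d$. Let $k(w)=(2\pi)^{-d/2}e^{-(\|w\|+R/L)^2/2}$. As $\|x\|\le\|P(x)\|+R/L$, we have $k(P(x))\le\gamma(x)$. By \eqref{eq:contract} and Jensen's inequality, with $X\sim\gamma$,
\[
\gamma(E)\ge\int k=\E\,e^{-R\|X\|/L-R^2/(2L^2)}\ge e^{-\lambda-\lambda^2/(2d)} .
\]
Both gradients are bounded by $R$, so $\|\nabla f-T_\star\|^2_{L^2(\gamma)}\le4R^2(1-\gamma(E))$. This is at most $4R^2$, and at most $6R^2\lambda$ when $\lambda\le1$. \qed

\paragraph{Proof of Theorem~\ref{thm:upper}(ii)}
Let $t=1/L$ and $s=t/8$. Write $\Nor_s$ for the measure $\Nor(0,sI_d)$ and for its density. Let $\varphi$ be the Brenier potential from $\Nor_{1-s}$ to $\nu$, let $f\in\F_{0,L}$ be its Moreau envelope, and let $P=\mathrm{Id}-t\nabla f$.

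\emph{Step 1: an exact fit by a random translate.} Take independent $W\sim\Nor_{1-s}$ and $\xi\sim\Nor_s$, and set
\[
X=W+\xi\sim\gamma,\qquad Y=\nabla\varphi(W)\sim\nu,\qquad V=\xi-tY .
\]
Then $Q:=X-V=W+tY$, so $Y=\nabla f(X-V)$ and $W=P(Q)$. For Borel $G$, \eqref{eq:contract} gives
\[
\mathbb P(Q\in G)\le\mathbb P(W\in P(G))\le\int_G\Nor_{1-s}\circ P .
\]
Thus $Q$ has a density bounded by $\Nor_{1-s}\circ P$. Given $Q$, the law of $V$ is $\Nor(-tY,sI_d)$. Hence $(X,V)$ has a density $\Lambda$ with respect to $\gamma\otimes\Nor_s$, and almost surely
\[
\Lambda(X,V)\le\frac{\Nor_{1-s}(W)}{\gamma(X)}\cdot\frac{\Nor_s(\xi)}{\Nor_s(\xi-tY)}=:\Lambda_1\Lambda_2 .
\]

\emph{Step 2: second moments.} We have $\Lambda_1^2=(1-s)^{-d}\exp(\|X\|^2-\|W\|^2/(1-s))$. In each coordinate, the exponent is a quadratic form in two independent standard normal variables, with eigenvalues $\pm\sqrt s$. Since $4s\le\frac12$,
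\[
\E\Lambda_1^2=(1-s)^{-d}(1-4s)^{-d/2}\le e^{6sd}\le e^{d/L}.
\]
Conditioning on $Y$ gives $\E\Lambda_2^2=\E\,e^{3t^2\|Y\|^2/s}\le e^{24R^2/L}$. With $\kappa=e^{(d+6R^2)/L}$, Cauchy--Schwarz yields
\[
\iint\Lambda^2\,d\gamma\,d\Nor_s=\E\Lambda(X,V)\le\kappa^2 .
\]
The pair $(Y,V)$ has density $\Lambda'(y,v)=\Nor_s(v+ty)/\Nor_s(v)$ with respect to $\nu\otimes\Nor_s$, and
\[
\int\Lambda'(y,\cdot)^2\,d\Nor_s=e^{t^2\|y\|^2/s}\le e^{8R^2/L}\le\kappa^2 .
\]
Both $\Lambda(x,\cdot)$ and $\Lambda'(y,\cdot)$ have mean one under $\Nor_s$, for almost all $x$ and $y$. Since $Y=\nabla f(X-V)$, for almost every $v$ the map $\nabla f(\cdot-v)$ pushes $\Lambda(\cdot,v)\gamma$ onto $\Lambda'(\cdot,v)\nu$.

\emph{Step 3: finitely many translates.} Draw $V_1,\dots,V_K$ independently from $\Nor_s$. Put
\[
f_k=f(\cdot-V_k),\qquad w_k=\tfrac1K\Lambda(\cdot,V_k),\qquad w=\sum_kw_k,\qquad w'=\tfrac1K\sum_k\Lambda'(\cdot,V_k).
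\]
By Step 2, $\sum_k(\nabla f_k)_\sharp(w_k\gamma)=w'\nu$ almost surely, and each of $\|w-1\|_{L^1(\gamma)}$ and $\|w'-1\|_{L^1(\nu)}$ has expectation at most $\kappa/\sqrt K$. Fix an outcome for which this identity holds and the two norms sum to at most $2\kappa/\sqrt K$.

Let $p_k=w_k/w$, with $p_k=1/K$ where $w=0$. Then $\bar\nu=\sum_k(\nabla f_k)_\sharp(p_k\gamma)$ is a probability measure on $B(0,R)$. Since $\sum_k|p_k-w_k|=|1-w|$, the measure $|\bar\nu-\nu|$ has mass at most $2\kappa/\sqrt K$. So $\bar\nu$ and $\nu$ can be coupled to differ with probability at most $\kappa/\sqrt K$, and
\[
W_2^2(\bar\nu,\nu)\le4R^2\kappa/\sqrt K .
\]

\emph{Step 4: the partition.} Tile $\R^d$ by cubes of diameter $\delta$. Cut each cube $C$ into slabs $C_1,\dots,C_K$ with $\gamma(C_k)=\int_Cp_k\,d\gamma$, and let $E_k$ be the union of the $k$-th slabs. The measures $\gamma|_{E_k}$ and $p_k\gamma$ give the same mass to every cube, so they can be coupled at distance at most $\delta$. The map $T$ equal to $\nabla f_k$ on $E_k$ belongs to $\mathcal T_{L,K}$ and satisfies $W_2(T_\sharp\gamma,\bar\nu)\le L\delta$. Let $\delta\to0$. \qed

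\paragraph{Proof of Corollary~\ref{cor:sharp}}
Theorem~\ref{thm:lower} for $\nu^\circ$ gives $\Res^*_{L,K}\ge c(1-Ke^{-cd/L})$. For $K=1$, use $1-e^{-u}\ge\frac12\min\{1,u\}$. If $L\log(2K)\le cd$, the right side is at least $c/2$.

The upper bound for $K=1$ is Theorem~\ref{thm:upper}(i) with $R=3\sqrt d$. It also proves the last implication when $d/L\le\tau/162$. Otherwise, if $L\log(2K)\ge C_\tau d$ with $C_\tau\ge110$, Theorem~\ref{thm:upper}(ii) gives
\[
\Res^*_{L,K}\le36\sqrt2\,e^{-(C_\tau/2-55)d/L}\le36\sqrt2\,e^{-(C_\tau/2-55)\tau/162},
\]
which is at most $\tau$ for $C_\tau$ large. \qed

\paragraph{Proof of Proposition~\ref{prop:volume}}
We first show that $\Theta(x)=x+t\nabla U(T(x))$ is injective on $G$. Suppose $\Theta(x)=\Theta(x')$, and write $z=T(x)$, $z'=T(x')$. Then
\[
x-x'=-t\big(\nabla U(z)-\nabla U(z')\big),
\]
so $\|x-x'\|\le2tM$. By assumption $\|z-z'\|\le\rho$, and the segment $[z,z']$ lies in $\Omega$. Therefore $x-x'=-tJ(z-z')$, where $J\succeq0$ is the average of $\nabla^2U$ on this segment. Monotonicity of $\nabla f$ gives
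\[
0\le\dotp{x-x'}{z-z'}=-t\dotp{J(z-z')}{z-z'} .
\]
Hence $J(z-z')=0$ and $x=x'$.

After removing a null set from $G$, Alexandrov's theorem shows that $\Theta$ is approximately differentiable at every point of $G$, with
\[
D\Theta=I+t\,\nabla^2U(T)\,\nabla^2f .
\]
A product of two symmetric positive semidefinite matrices has nonnegative eigenvalues, so $\det D\Theta\ge1$. By \eqref{eq:area} and injectivity, $\int_G\gamma(\Theta(x))\,dx\le1$. The result follows from
\[
\gamma(\Theta(x))\ge\gamma(x)\,e^{-t\dotp x{\nabla U(T(x))}-t^2M^2/2}.
\]
\qed

\paragraph{Proof of Proposition~\ref{prop:fold}}
We use two standard facts on continuous centered Gaussian processes over a compact set~\citep{BLM13}. Enlarging the $L^2$ increments can only enlarge $\E\sup Z$ (Sudakov--Fernique). If all variances are at most $\varsigma^2$, then $\mathbb P(\sup Z>\E\sup Z+u)\le e^{-u^2/(2\varsigma^2)}$.

Let $\xi_\alpha$, $\alpha\in\mathbb N^N$, be independent standard Gaussian vectors in $\R^m$, and let
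\[
\phi(a)=e^{-\|a\|^2/2}\sum_\alpha\frac{a^\alpha}{\sqrt{\alpha!}}\,\xi_\alpha .
\]
Almost surely the series converges locally uniformly on $\mathbb C^N$, so $\phi$ is smooth. Its coordinates are independent centered Gaussian fields with covariance $e^{-\|a-a'\|^2/2}=\E\cos\dotp\zeta{a-a'}$, where $\zeta\sim\Nor(0,I_N)$. For unit vectors $v_i$, each coordinate of $D^j\phi(a)[v_1,\dots,v_j]$ thus has variance $\E\prod_i\dotp\zeta{v_i}^2$. This equals $1$ for $j\le1$, and is at most $3$ for $j=2$ and at most $15$ for $j=3$.

\emph{Upper bounds.} Fix $j\in\{0,1,2\}$ and a ball of radius one in $\R^N$. For $a$ in this ball and unit vectors $u\in\R^m$, $v\in\R^N$, let
\[
Z(a,u,v)=\dotp u{D^j\phi(a)[v,\dots,v]}.
\]
By symmetry of second derivatives, $\sup Z$ is the supremum of $\|D^j\phi\|$ on the ball. The variances are at most $3$, and the $L^2$ increments are at most
\[
\sqrt{15}\,\|a-a'\|+\sqrt3\,\|u-u'\|+2\sqrt3\,\|v-v'\|\le\sqrt{30}\,\|(a,u,v)-(a',u',v')\| .
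\]
Comparison with a linear Gaussian process gives $\E\sup Z\le\sqrt{30}\,(2\sqrt N+\sqrt m)\le17\sqrt m$, since $N\le m$. Hence $\mathbb P(\sup Z>20\sqrt m)\le e^{-m}$. Cover $B(0,r+1)$ by at most $(2r+3)^N$ unit balls. Except with probability $3(2r+3)^Ne^{-m}$,
\begin{equation}\label{eq:phi}
\|\phi\|,\ \|D\phi\|,\ \|D^2\phi\|\le20\sqrt m\qquad\text{on }B(0,r+1).
\end{equation}

\emph{Lower bound.} For fixed $a$ and unit $v$, $D\phi(a)v$ is a standard Gaussian vector in $\R^m$. By Chernoff's bound, its norm is below $\sqrt m/2$ with probability at most $(e^{3/4}/4)^{m/2}\le e^{-m/4}$. Take $\frac1{160}$-nets of $B(0,r)$ and of the unit sphere, with at most $(321^2r)^N$ pairs in all. If the norm is at least $\sqrt m/2$ at every pair and \eqref{eq:phi} holds, then for all $\|a\|\le r$ and unit $v$,
\[
\|D\phi(a)v\|\ge\frac{\sqrt m}2-2\cdot\frac{20\sqrt m}{160}=\frac{\sqrt m}4 .
\]

The total failure probability is at most $3(2r+3)^Ne^{-m}+(321^2r)^Ne^{-m/4}$. It is below one if $m\ge AN\log r$ with $A$ a large universal constant. For a successful outcome, set
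\[
\psi_0(a)=\frac4{\sqrt m}\,\omega(\|a\|-r)\,\phi(a).
\]
The gradient of the cutoff has norm $|\omega'|$. Its Hessian has eigenvalues $\omega''$ and $\omega'/\|a\|$, and vanishes for $\|a\|\le r$. Both are bounded by universal constants, so the claim follows from \eqref{eq:phi} after enlarging $A$. \qed

\paragraph{Proof of Proposition~\ref{prop:target}}
Since $\theta\le A\theta\le\frac12$, we have
\begin{equation}\label{eq:psi}
\|\psi\|\le\frac h2,\quad\|D\psi\|\le\frac12,\quad\|D^2\psi\|\le\frac1{2h},\qquad\|D\psi(a)v\|\ge\theta\|v\|\ \text{ for }\|a\|\le4\sqrt d .
\end{equation}
By \eqref{eq:r}, $4h/\theta^2\le\varepsilon\sqrt d$. In particular $48\rho\le h\le\varepsilon\sqrt d/16$.

(a) We have $\|\nabla^2g-I\|\le\theta A'=\eta$. Points of $\Gamma_\rho$ have norm at most $2\sqrt d+h/2+\rho\le3\sqrt d$. If $(a,b)\in\Gamma_{3\rho}$, then $\|a\|\le2\sqrt d+3\rho<4\sqrt d$ and $\|b-\psi(a)\|\le3\rho+\frac32\rho<6\rho$.

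(b) Direct differentiation gives $\nabla g(a,0)=(a,\psi(a))$. As $\nabla g$ is $\frac32$-Lipschitz,
\[
\|\nabla g(a,\sigma b)-(a,\psi(a))\|\le\tfrac32\sigma\|b\|=\frac{\rho\|b\|}{2\sqrt d}.
\]
So $\nabla g\circ S$ maps $\mathcal B$ into $\Gamma_\rho$. Since $\mathcal B\supset B(0,2\sqrt d)$, the two claims on masses follow. The same inequality gives $W_2(\nu,\nu_0)\le h/2+\rho/2$. Moreover, for $X\sim\gamma$,
\[
W_2(\nu^\circ,\nu)\le\tfrac32\big(\E(\|X\|-2\sqrt d)_+^2\big)^{1/2}\le\tfrac32(\operatorname{Var}\|X\|)^{1/2}\le\tfrac32 .
\]
Both distances to $\nu_0$ are therefore at most $\varepsilon\sqrt d$ for $d$ large.

(c) At $(a,b)\in\Omega$, the second derivative of $U$ in the direction $(v,w)$ is
\[
-\|v\|^2+\frac4{\theta^2}\Big(\|w\|^2+\|w-D\psi(a)v\|^2-\dotp{b-\psi(a)}{D^2\psi(a)[v,v]}\Big).
\]
By \eqref{eq:psi}, the first two terms in the bracket sum to at least $\frac12\|D\psi(a)v\|^2\ge\frac12\theta^2\|v\|^2$. The inner product is at most $\frac{6\rho}{2h}\|v\|^2=\frac14\theta^2\|v\|^2$. The whole expression is thus nonnegative.

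Next, with $z=(a,b)$,
\[
\nabla U(z)+z=\Big(-\tfrac4{\theta^2}D\psi(a)^\top(b-\psi(a)),\ \ b+\tfrac4{\theta^2}(2b-\psi(a))\Big).
\]
On $\Omega$ we have $\|b-\psi(a)\|\le h/8$, $\|b\|\le5h/8$ and $\|2b-\psi(a)\|\le3h/4$. Therefore
\[
\|\nabla U(z)+z\|\le\frac h{4\theta^2}+\frac{5h}8+\frac{3h}{\theta^2}\le\frac{4h}{\theta^2}\le\varepsilon\sqrt d .
\]
Finally, $\|\nabla U(z)\|\le4\sqrt d+h+\varepsilon\sqrt d\le5\sqrt d$. \qed

\paragraph{Proof of Proposition~\ref{prop:cell}}
Since $\sigma\le\varepsilon/2$ and $L\ge1$, we may assume $2\log(1/p)\le\varepsilon^2d$. By \eqref{eq:tal}, $W_2(\gamma_G,\gamma)\le\varepsilon\sqrt d$, and so $|\gamma_G|_2\le2\sqrt d$.

Write $\beta=F_\sharp\gamma$, with $F$ the $\frac32$-Lipschitz map that defines it. The probability measure $\gamma'=(\frac{d\beta'}{d\beta}\circ F)\,\gamma$ satisfies $\gamma'\le\gamma/p$ and $F_\sharp\gamma'=\beta'$. Applying \eqref{eq:tal} to $\gamma'$ gives $W_2(\beta',\beta)\le2\varepsilon\sqrt d$. Together with hypothesis (c), the bound $\rho\le\varepsilon\sqrt d$ and Proposition~\ref{prop:target}(b), this yields
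\[
W_2(T_\sharp\gamma_G,\nu_0)\le4\varepsilon\sqrt d .
\]
Coupling $(a,b)$ with $(a,0)$ shows $\MC(\gamma,\nu_0)\ge N\ge100\varepsilon d$. Also $|\nu_0|_2\le\sqrt d$. The map $T$ is optimal from $\gamma_G$ to its image, so two applications of \eqref{eq:mc} give
\[
\int\dotp x{T(x)}\,d\gamma_G=\MC(\gamma_G,T_\sharp\gamma_G)\ge100\varepsilon d-\varepsilon d-8\varepsilon d=91\varepsilon d .
\]
Since $T(G)\subset\Omega$, Proposition~\ref{prop:target}(c) turns this into
\begin{equation}\label{eq:corr}
-\int\dotp x{\nabla U(T(x))}\,d\gamma_G\ge89\varepsilon d .
\end{equation}

We now apply Proposition~\ref{prop:volume} with $M=5\sqrt d$ and $t=\rho/(4ML)=3\sigma/(20L)$. Its first hypothesis holds by (a), because $\Gamma_{3\rho}\subset\Omega$. Its second holds by (b), because $2tML+\rho/2=\rho$. Jensen's inequality and \eqref{eq:corr} give
\[
p\,e^{89t\varepsilon d}\le e^{25t^2d/2}\le e^{t\varepsilon d},
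\]
where we used $t\le3\varepsilon/40$. Hence $p\le e^{-88t\varepsilon d}\le e^{-\sigma\varepsilon d/L}$. \qed

\paragraph{Proof of Corollary~\ref{cor:chaos}}
Let $H(x)=\E\,T_\star(\sqrt{1-s}\,x+\sqrt s\,X')$. Differentiating the Gaussian kernel gives, for unit $v$,
\[
DH(x)v=\sqrt{\tfrac{1-s}s}\ \E\big[T_\star(\sqrt{1-s}\,x+\sqrt s\,X')\,\dotp v{X'}\big].
\]
Since $\|T_\star\|\le3\sqrt d$, the map $H$ is $L$-Lipschitz with $L=3\sqrt{d/s}\ge1$. By Jensen's inequality conditionally on $X$, and Theorem~\ref{thm:lower}(ii) for $\nu^\circ$,
\[
\E\|T_\star(X)-T_\star(X_s)\|^2\ge\|T_\star-H\|^2_{L^2(\gamma)}\ge c^2d\left(1-e^{-cd/L}\right),
\]
which is the claim. \qed

\end{document}
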